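# Sparse Coding by ReLU Autoencoders at Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the squared loss of a weight-tied ReLU autoencoder whose inputs are non-negative $k$-sparse combinations of $h$ atoms in $\mathbb R^n$. The result named "The Main Theorem" in Mukherjee's thesis says that the expected gradient is asymptotically small near the dictionary. For overcomplete dictionaries it requires $k\ll n^{1/4}$. We prove that the loss has a true local minimum near the rescaled dictionary, and that plain gradient descent approaches it at a linear rate. For well-conditioned centered dictionaries this holds up to $k\asymp n/\log h$, and every atom is recovered within $O(k/n)$. A matching lower bound shows that beyond this sparsity the autoencoders near the dictionary are worse than the zero map.

## 1 Introduction

In sparse coding one observes vectors $y=Ax$, where $x$ is sparse, and asks for the dictionary $A\in\mathbb R^{n\times h}$. A natural heuristic is to train an autoencoder with $h$ gates on these vectors and to read the dictionary off its weights.

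Theorem 4.3.2 of [1], which originates in [2], gave evidence for this heuristic. Let $k=h^p$, let the coherence be $h^{-\xi}$, and suppose that $p<1/2$ and $\xi>2p$. The theorem states that each column of the expected gradient has norm $o(h^{p-1})$ when the weights lie within a columnwise distance $h^{-2p-\Omega(1)}$ of $A$. For $h\ge2n$ the coherence is $\Omega(n^{-1/2})$, so this needs $k\ll n^{1/4}$. The existence of a local minimum is supported there only by simulations.

### 1.1 A summary of our results

- **A local minimum that gradient descent finds.** The loss grows quadratically around a local minimizer, up to an arbitrarily small inverse-polynomial error. Gradient descent needs no normalization of the weights and no schedule for the bias.
- **Nearly linear sparsity.** For centered incoherent tight frames we allow $k\le cn/\log h$. The same holds for random dictionaries once the direction of the data mean is projected out. If moreover $k\le n^{1-\Omega(1)}$ and $h=\mathrm{poly}(n)$, the basin of attraction has constant columnwise radius.
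- **A matching obstruction.** For $h\ge n^3$ and $k\ge Cn/\log h$, weights near the dictionary recover neither the support nor the signal.

### 1.2 Comparison with earlier work

The closest work is by Nguyen, Wong and Hegde [3]. They prove that gradient descent on weight-tied autoencoders converges linearly to a neighborhood of the dictionary, at sparsities below the barrier $k\approx\sqrt n$. Chen et al. [4] analyze a different training rule, with adaptive biases, at constant sparsity. The more recent paper [5] bounds the loss values of a related toy model. We know of no earlier guarantee of a local minimum for the loss of [1] beyond $k\approx\sqrt n$.

For other objectives and algorithms, local guarantees at nearly linear sparsity are due to Gribonval, Jenatton and Bach [6] and to Schnass [7]. They use coefficients of mean zero.

We borrow three ideas. Replacing the activation pattern by the true support comes from [1, 2]. Tracking the column norms together with the spectral norm, and proving convergence from the correlation of the gradient with the error, comes from Arora, Ge, Ma and Moitra [8]. The average-case analysis of thresholding follows [9].

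Non-negative codes create a further difficulty. The mean of the residual contributes curvature $k$ times larger than the rest of the loss, so it cannot be treated as a perturbation. We isolate it as an exact square and show that gradient descent damps it on a faster time scale.

## 2 The autoencoder and the generative model

We write $X_j$ for the columns of a matrix $X$, $\|X\|$ for its spectral norm, and $\|X\|_{\rm col}=\max_j\|X_j\|$.

**The data.** Let $S$ be a uniformly random $k$-subset of $[h]$, and put $q=k/h$. Let $z,z_1,\dots,z_h$ be i.i.d., independent of $S$, with values in a fixed interval $[a,b]\subset(0,\infty)$ and moments $m_1,m_2$. The input is $y=Ax$, where $x_j=z_j\mathbf 1_{j\in S}$. This is the standard instance of the model in [1], whose statement permits weaker independence assumptions.

**The net.** For $W\in\mathbb R^{n\times h}$ (the transpose of the matrix in [1]) and a fixed bias $\epsilon$, let
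$$\hat y=W\,\mathrm{ReLU}(W^\top y-\epsilon\mathbf 1),\qquad r=\hat y-y,\qquad L(W)=\tfrac12\mathbb E\|r\|^2 .$$
The expected backpropagated gradient $\mathcal G(W)$ has columns
$$\mathcal G_j=\mathbb E\Big[\mathbf 1_{\langle W_j,y\rangle>\epsilon}\big((\langle W_j,y\rangle-\epsilon)\,r+\langle W_j,r\rangle\,y\big)\Big].$$
The bias shrinks the output, and the weights compensate by a scalar. Let $s$ be the critical point nearest to $1$ of $g\mapsto\mathbb E((g^2-1)z-g\epsilon)^2$. For small $\epsilon$, the implicit function theorem gives $s=1+O(\epsilon)$.

**The dictionary.** Put $\bar a=qA\mathbf 1$, so that $\mathbb Ey=m_1\bar a$. Define
$$\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|,\qquad \tau=\|\bar a\|,$$
$$\alpha=\max\Big\{q\|A\|^2,\ \|A^\top\bar a\|_\infty,\ \frac{\tau}{k},\ \max_j\big|\|A_j\|^2-1\big|\Big\}.$$
We call $A$ *centered* if $A\mathbf 1=0$. A centered tight frame of unit vectors has $\tau=0$ and $\alpha=k/n$.

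## 3 Main Results

### 3.1 The loss has a well around the dictionary

**Theorem 3.1 (The main theorem).** Fix $a,b$ and $K\ge1$. There are $c,C>0$, depending only on these, such that the following holds. Suppose that $k\ge1/c$, $0<\epsilon\le c$, $\delta\ge\alpha$, and
$$\alpha\log h\le c\epsilon^2,\qquad \mu\log h\le c\epsilon,\qquad \delta\log h\le c\epsilon\log\frac1\alpha,\qquad \delta k\tau^2\le c. \tag{H}$$
Let $\mathcal B=\{W:\|W-sA\|_{\rm col}\le\delta,\ q\|W\|^2\le9\delta\}$. Then $L$ has a local minimizer $W^\circ$ with the following properties.

1. $\|W^\circ-sA\|_{\rm col}\le C\alpha$. At $W^\circ$, and at each fixed $W\in\mathcal B$, the set of active gates equals $S$ with probability at least $1-h^{-K}$.
2. Every $W\in\mathcal B$ satisfies
$$L(W)-L(W^\circ)\ge cq\|W-W^\circ\|_F^2-h^{-K},\qquad \|\mathcal G(W)\|_F\ge cq\|W-W^\circ\|_F-h^{-K}.$$
3. Let $W^0\in\mathcal B$, $0<\eta\le c/k$ and $W^{t+1}=W^t-\frac\eta q\mathcal G^t$, where $\|\mathcal G^t-\mathcal G(W^t)\|_F\le h^{-K-3}$. Then for all $t$,
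$$\|W^t-W^\circ\|_F\le(1-c\eta)^t\|W^0-W^\circ\|_F+h^{-K}.$$
4. If $A$ has unit columns, then $\|\mathcal G(W)\|_{\rm col}\le Cq(\delta+\tau+k\|W-sA\|_{\rm col})$ on $\mathcal B$.

**Remark.** The tolerance in part 3 allows gradients estimated from fresh mini-batches of size $h^{O(K)}$, by Chebyshev's inequality.

Every dictionary and sparsity allowed in [1] satisfies (H).

**Corollary 3.2.** Let $A$ have unit columns, $k=h^p$ and $\mu\le h^{-\xi}$, where $0<p<1/2$ and $\xi>2p$. Fix $\epsilon\le c$. Then $\alpha=o(1/k)$, and for large $h$ Theorem 3.1 applies to every $\delta$ with $\alpha\le\delta=o(1/k)$. In particular, $\|\mathcal G(W)\|_{\rm col}=o(h^{p-1})$ whenever $\|W-sA\|_{\rm col}=o(h^{-p})$.

*Proof.* Bounding the row sums of $A^\top A$ gives $q\|A\|^2,\ \|A^\top\bar a\|_\infty\le q+k\mu$, and hence $\tau^2\le k(q+k\mu)\to0$. So $k\alpha\to0$ and (H) holds. If $\|W-sA\|_{\rm col}\le\delta\le1/k$, then $q\|W-sA\|^2\le k\delta^2\le\delta$, so $W\in\mathcal B$. Now use part 4. ∎

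Here our bias is larger than the one prescribed in [1], and our ball is centered at $sA$ rather than at $A$.

**Corollary 3.3 (Nearly linear sparsity).** Fix $\epsilon\le c$. There is $C'$ such that, if $h>n\ge C'\log^3h$ and $C'\le k\le n/(C'\log h)$, then Theorem 3.1 applies with probability $1-O(1/n)$ to each of the following dictionaries.

- (a) $h$ is a power of two, and $\sqrt nA$ consists of $n$ distinct random non-constant rows of the Walsh–Hadamard matrix. Here $\alpha=k/n$.
- (b) $A=\Pi A'$, where $\sqrt nA'$ has independent uniform signs as entries and $\Pi$ projects out the mean direction $A'\mathbf 1$. Here $\alpha=O((k+\log h)/n)$ and $\|A-A'\|_{\rm col}=O(\sqrt{\log h/n})$.
- (c) $A=A'$ itself, provided $h\ge n^3$. Here $\alpha=O(k/n)$.

One may take $\delta\asymp\log(1/\alpha)/\log h$ in (a) and (b), and $\delta=\alpha$ in (c).

*Proof.* In (a), $AA^\top=(h/n)I$ and $A\mathbf 1=0$. Hoeffding's inequality for sampling without replacement gives $\mu=O(\sqrt{\log h/n})$.

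For $A'$, Hoeffding's inequality gives the same coherence, and $\|A'^\top A'\mathbf 1\|_\infty=O(\sqrt{h\log h/n})$. Chebyshev's inequality gives $h/4\le\|A'\mathbf 1\|^2\le4h$. An $n\times h$ random sign matrix has norm $O(\sqrt h)$ with probability $1-2e^{-h}$ [10, Theorem 4.4.5].

Thus each $A'_j$ has a component $O(\sqrt{\log h/n})$ along $A'\mathbf 1$. So $\Pi$ changes the entries of the Gram matrix by $O(\log h/n)$ and makes $\tau=0$, which proves (b). In (c), the same bounds give $\alpha=O(k/n)$ and $k\tau^2\le4k^3/h\le4$. ∎

### 3.2 The sparsity cannot be increased

**Theorem 3.4.** There is $C=C(a,b)$ such that the following holds. Let $A$ be any dictionary with unit columns, $\mu\le1/\log h$ and $\tau\le1$. Suppose that $h\ge\max\{C,n^3\}$ and $Cn/\log h\le k\le n$. Let $0\le\epsilon\le b$, and let $\|W-s'A\|_{\rm col}\le1/\log h$ for some $s'\in[1/2,2]$. Then the expected number of active gates outside $S$ is at least $h^{9/10}/4$, and $L(W)\ge h^{2/5}L(0)$.

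Thus the order $n/\log h$ is optimal for the conclusion of Theorem 3.1. We do not claim that critical points are absent above this threshold, only that they would be useless as autoencoders.

**Roadmap.** Section 4 proves Theorem 3.1 from two estimates whose proofs are in the appendices. Section 5 proves Theorem 3.4.

## 4 A local minimum that attracts gradient descent (Proof of Theorem 3.1)

In this section and the appendices, $C$, $c_i$ and implied constants depend only on $a,b$, except in the final proof of this section. We first fix a sufficiently small $\iota=\iota(a,b)$, and then take $c$ small in terms of $\iota$ and $K$. Put
$$\rho=25\delta/\iota^3,\qquad \gamma=\sqrt{\iota\rho},\qquad \theta=\min\{\rho,\gamma/\sqrt k\},\qquad \|X\|_*=\max\Big\{\frac{\|X\|_{\rm col}}\rho,\ \frac{\sqrt q\|X\|}\gamma\Big\}.$$
Write $\Delta=W-sA$ and $\mathcal N_t=\{W:\|\Delta\|_*\le t\}$. Then $\mathcal B\subset\mathcal N_\iota$.

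We have $1/h\le q/2\le\alpha$, so (H) gives $\delta\le c\epsilon$. Also $\tau^2=q\sum_j\langle A_j,\bar a\rangle\le k\alpha$, so $\tau^4\le c$. Consequently,
$$\epsilon,\ \tau,\ \rho,\ \gamma,\ 1/k\le\iota,\qquad \alpha\le\iota^2\gamma^2,\qquad \rho k\tau^2\le\iota^3,\qquad \tau\le\iota k\theta. \tag{1}$$
The last inequality uses $\tau/k\le\min\{\alpha,\sqrt{\alpha/k}\}$.

For $W\in\mathcal N_1$, any matrix $X$ and scalars $|d_j|\le1$, the definitions give
$$\|X\|_*\le\frac{\|X\|_{\rm col}}\theta,\qquad \Big\|\frac1h\sum_jd_jX_j\Big\|\le\theta\|X\|_*, \tag{2}$$
$$\rho\Big\|\frac1h\sum_jd_jA_j\Big\|+\rho\Big\|\frac1h\sum_jd_jW_j\Big\|\le\frac{C\rho\gamma}{\sqrt k}\le C\iota\theta. \tag{3}$$
Since $\gamma\ge\rho\ge1/h$, we also have $\|X\|_*\le h\|X\|_F$.

The *proxy loss* is the quartic polynomial
$$\hat L(W)=\tfrac12\mathbb E\Big\|\sum_{j\in S}(\langle W_j,y\rangle-\epsilon)W_j-y\Big\|^2 .$$
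Let $\omega=h^{-2K-8}$, $\ \zeta_0=m_1s-\epsilon$ and $t_j=\langle W_j,\bar a-qA_j\rangle$.

**Lemma 4.1.** For $W\in\mathcal N_1$, the active set differs from $S$ with probability at most $\omega$. Moreover $|L-\hat L|\le\omega$ and $\|\mathcal G-\nabla\hat L\|_F\le\omega$.

**Lemma 4.2.** There is a decomposition
$$\frac{\hat L(W)}q=\sum_j\ell_j(W_j)+\frac\kappa{2q}\|M(W)\|^2+R(W),\qquad \kappa\in[\tfrac12,1],$$
with the following properties on $\mathcal N_1$.

- (a) $\nabla\ell_j(sA_j)=0$ and $\frac{a^2}2I\preceq\nabla^2\ell_j\preceq CI$. Also $\nabla\ell_j=\lambda\Delta_j+O(\rho)W_j+O(\rho)A_j$, with scalar coefficients and a constant $\lambda\in[a^2/2,C]$.
- (b) $M=q\sum_j\zeta_jW_j+\beta\bar a$, where $\zeta_j=m_1\langle W_j,A_j\rangle-\epsilon+\kappa't_j$ and $\beta,\kappa'=O(1)$ are constants.
- (c) $\|\nabla R\|_*\le C\iota$, and $\nabla R$ is $C\iota$-Lipschitz in the Frobenius norm.

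These lemmas are proved in Appendices A and B.

By (b), $\zeta_j=\langle B_j,W_j\rangle-\epsilon$ for fixed vectors $B_j$ with $\|B_j-m_1A_j\|\le C\iota$, and $\zeta_j=\zeta_0+O(\rho)$. The Jacobian of $W_j\mapsto\zeta_jW_j$ is
$$J_j=\zeta_jI+W_jB_j^\top=m_1(I+A_jA_j^\top)+O(\iota),$$
and its singular values lie in $[a/2,C]$. The normalized gradient $F=\nabla\hat L/q$ has columns
$$F_j=\nabla\ell_j+\kappa J_j^\top M+\nabla_jR. \tag{4}$$

**Lemma 4.3 (The iterates are confined).** Let $W^0\in\mathcal N_\iota$, $0<\eta\le\iota/k$ and $W^{t+1}=W^t-\eta(F(W^t)+E^t)$, where $\|E^t\|_*\le\iota$. Then $W^t\in\mathcal N_{1/2}$ for all $t$, and $\limsup_t\|M(W^t)\|\le C\iota$.

*Proof.* Consider one step from $W\in\mathcal N_1$, and mark new values by $+$. Put $d=\|\Delta\|_*$, $m=\|M\|/\theta$ and $\bar\Delta=\frac1h\sum_j\Delta_j$. Lemma 4.2(b), (1) and (3) give
$$\|M-k\zeta_0\bar\Delta\|\le C\iota k\theta. \tag{5}$$
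By (2), it follows that $m\le Ck(d+\iota)$.

*The step for $\Delta$.* By Lemma 4.2(a), subtracting $\eta\nabla\ell_j$ contracts each column of $\Delta$ by the factor $1-\eta a^2/2$. The same operation leaves $\sqrt q\|\Delta\|/\gamma$ at most $(1-\eta\lambda)d+C\eta\rho$. By (2), the matrix with columns $J_j^\top M$ has $*$-norm at most $Cm$. Hence, with $c_0=a^2/4$,
$$d^+\le(1-c_0\eta)d+C\eta(m+\iota). \tag{6}$$

*The step for $M$.* Let $T=F+E$, so that $\|T\|_*\le C(1+m)$. Let $V_j=\nabla\ell_j+\nabla_jR+E_j$. Since $M$ is quadratic in $W$,
$$M^+=\Big(I-\eta\kappa q\sum_jJ_jJ_j^\top\Big)M-\eta q\sum_jJ_jV_j+\eta^2q\sum_j\langle B_j,T_j\rangle T_j.$$
The first term has norm at most $(1-c_1\eta k)\|M\|$.

For the second, $J_jV_j=\zeta_jV_j+O(\rho)W_j$. So Lemma 4.2(a),(c), together with (2) and (3), gives
$$\Big\|q\sum_jJ_jV_j-k\zeta_0\lambda\bar\Delta\Big\|\le C\iota k\theta.$$
By (5), the second term is at most $C\eta\theta(m+\iota k)$.

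By (2), the third term is at most $C\eta^2k\rho\theta(1+m)^2$. This is at most $C\iota\eta k\theta(1+m)$, because $\eta(1+m)\le C\iota$. As $k\ge1/\iota$ and $\iota$ is small, we conclude that
$$m^+\le(1-c_2\eta k)m+C\iota\eta k. \tag{7}$$

*Induction.* Initially $d\le\iota$ and $m\le C\iota k$. While the iterates remain in $\mathcal N_1$, (7) bounds $m$ at time $t$ by $C\iota k(1-c_2\eta k)^t+C\iota$. The first summand, multiplied by $\eta$, has total sum $O(\iota)$. So (6) gives $d\le C\iota\le1/2$ at the next iterate, which closes the induction. ∎

**Lemma 4.4 (The gradient points toward one critical point).** $\hat L$ has a critical point $\tilde W\in\mathcal N_{1/2}$ such that, for all $W\in\mathcal N_1$ and $X=W-\tilde W$,
$$\langle F(W),X\rangle\ge c_0\|X\|_F^2,\qquad \|F(W)\|_F^2\le Ck\langle F(W),X\rangle. \tag{8}$$
In particular, $\tilde W$ is the only critical point of $\hat L$ in $\mathcal N_1$.

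*Proof.* For $W,W'\in\mathcal N_1$, equation (4) gives
$$\|F-F'\|_F\le C(1+\|M'\|)\|W-W'\|_F+C\sqrt h\,\|M-M'\|. \tag{9}$$
Here $\|M'\|\le Ck$ and $\|M-M'\|\le Cq\sqrt h\|W-W'\|_F$, so $F$ is $Ck$-Lipschitz on $\mathcal N_1$.

Run Lemma 4.3 from $sA$, with $E^t=0$ and $\eta=\iota/k$. Each step lowers $\hat L\ge0$ by at least $q\eta\|F\|_F^2/2$. So any limit point $\tilde W\in\mathcal N_{1/2}$ is critical, and $\tilde M=M(\tilde W)$ has norm at most $C\iota$.

Let $Q=q\sum_j\langle B_j,X_j\rangle X_j$. We bound it in two ways:
$$\|Q\|\le Cq\|X\|_F^2,\qquad \|Q\|\le Cq\|X\|\,\|X\|_F\le C\gamma\sqrt q\,\|X\|_F.$$
The derivative of $M$ along $X$ is $M-\tilde M+Q$ at $W$, and $M-\tilde M-Q$ at $\tilde W$. Thus the square in Lemma 4.2 contributes to $\langle F(W)-F(\tilde W),X\rangle$ the amount
$$\frac\kappa q\Big(\|M-\tilde M\|^2+\langle M+\tilde M,Q\rangle\Big)\ge\frac\kappa q\Big(\tfrac12\|M-\tilde M\|^2-\tfrac12\|Q\|^2-2\|\tilde M\|\|Q\|\Big).$$
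Adding the contributions of the $\ell_j$ and of $R$, we get
$$\langle F(W),X\rangle\ge\Big(\frac{a^2}2-C\iota\Big)\|X\|_F^2+\frac{\|M-\tilde M\|^2}{4q}.$$
This gives the first claim. The second follows from it and (9), with $W'=\tilde W$ and $h=k/q$. ∎

*Proof of Theorem 3.1.* Constants may now depend on $\iota$. Integrating (8) along a segment gives
$$\hat L(W)\ge\hat L(\tilde W)+\tfrac12c_0q\|W-\tilde W\|_F^2\qquad(W\in\mathcal N_1). \tag{10}$$
Let $W^\circ$ minimize the continuous function $L$ on the compact set $\mathcal N_1$. Lemma 4.1 gives $\hat L(W^\circ)\le\hat L(\tilde W)+2\omega$, so $\|W^\circ-\tilde W\|_F\le h^{-K-3}$. Therefore $W^\circ$ is an interior point of $\mathcal N_1$,and it is a local minimizer of $L$.

*Part 1.* Hypothesis (H) also holds with $\delta=\alpha$, and this choice gives a smaller ball $\mathcal N_1$. By uniqueness, the critical point in that ball is $\tilde W$. Hence $\|\tilde W-sA\|_{\rm col}\le25\alpha/\iota^3$, and the bound for $W^\circ$ follows. The statement about active gates is Lemma 4.1.

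*Part 2.* Combine Lemma 4.1 and $\|W^\circ-\tilde W\|_F\le h^{-K-3}$ with (10), and with the bound $\|F\|_F\ge c_0\|X\|_F$ from (8).

*Part 3.* Put $E^t=\mathcal G^t/q-F(W^t)$. While $W^t\in\mathcal N_1$, we have $\|E^t\|_F\le2h^{-K-2}$, and so $\|E^t\|_*\le\iota$. By Lemma 4.3 the iterates never leave $\mathcal N_1$. By (8),
$$\|X-\eta F\|_F^2\le\|X\|_F^2-\eta\langle F,X\rangle\le(1-c_0\eta)\|X\|_F^2.$$
So $\|W^t-\tilde W\|_F\le(1-c_0\eta/2)^t\|W^0-\tilde W\|_F+4h^{-K-2}/c_0$. Replacing $\tilde W$ by $W^\circ$ proves the claim.

*Part 4.* For unit columns, both $q\sum_jW_j$ and $q\sum_j\langle W_j,A_j\rangle W_j$ have norm at most $C(\tau+k\|\Delta\|_{\rm col})$. Also
$$q\sum_jt_jW_j=qWW^\top\bar a-q^2\sum_j\langle W_j,A_j\rangle W_j.$$
Hence $\|M\|\le C(\tau+k\|\Delta\|_{\rm col})$. Now use (4) and Lemma 4.1. ∎

## 5 Failure above the threshold (Proof of Theorem 3.4)

Let $G=W^\top A$, and let $N$ be $G$ with its diagonal set to zero. Then $G_{ii}\in[1/4,3]$ and $|N_{ij}|\le3/\log h$.

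Let $I$ be the set of rows with $\sum_jN_{ij}^2<h/(100n)$. The principal submatrix $G_I$ has rank at most $n$, so
$$\frac{|I|^2}{16}\le(\operatorname{tr}G_I)^2\le n\|G_I\|_F^2\le n|I|\Big(9+\frac h{100n}\Big).$$
Hence $|I|\le h/2$.

Fix $i\notin I$. Draw $j_1,\dots,j_k$ independently and uniformly from $[h]$, and let $Y_l=N_{ij_l}z_l$. These variables are i.i.d., with
$$|Y_l|\le\frac{3b}{\log h},\qquad k|\mathbb EY_l|=m_1|\langle W_i,\bar a\rangle-qG_{ii}|\le6b,\qquad k\,\mathbb EY_l^2\ge\frac{a^2k}{100n}.$$
Therefore $\sigma^2=k\operatorname{Var}Y_l\ge C_1/\log h$, where $C_1=a^2C/100-18b^2$ is as large as we wish. Since $\sigma^2\le9b^2k/\log^2h$, we also have $k\ge\log h$.

Split the variables into $m=\lfloor(\log h)/15\rfloor$ nearly equal blocks. Each block sum has standard deviation at least $\sigma/\sqrt{2m}\ge\sqrt{7C_1}/\log h$. By the Berry–Esseen theorem, it exceeds its mean by half a standard deviation with probability at least $1/4$.

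All the blocks do so with probability at least $4^{-m}\ge h^{-1/10}$. On this event,
$$\sum_lY_l\ge\sigma\sqrt{m/8}-6b\ge b+1.$$

The indices $j_l$ are distinct and differ from $i$, except with probability at most $k^2/h\le h^{-1/3}$. Conditioned on being distinct, they form a uniform $k$-subset. Writing $u_i=\langle W_i,y\rangle$, we obtain
$$\mathbb P(i\notin S,\ u_i\ge\epsilon+1)\ge\tfrac12h^{-1/10}.$$
Summing over $i\notin I$ proves the first claim. It also gives
$$\mathbb E\langle\hat y,y\rangle=\sum_i\mathbb E\big[u_i\,\mathrm{ReLU}(u_i-\epsilon)\big]\ge\tfrac14h^{9/10}.$$
On the other hand, $\mathbb E\|y\|^2\le b^2k^2\le b^2h^{2/3}$. By Cauchy–Schwarz,
$$\frac{L(W)}{L(0)}\ge\Big(\frac{\mathbb E\langle\hat y,y\rangle}{\mathbb E\|y\|^2}-1\Big)^2\ge h^{2/5}.\qquad∎$$

## 6 Conclusion

The asymptotically flat region found in [1] is a well of the loss, and it persists up to the optimal sparsity $n/\log h$. Our guarantee is local, and convergence from a random initialization is not addressed. We have not optimized the sample size. We also do not know the sharp form of the condition $\delta k\tau^2\le c$ for uncentered dictionaries.

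## Appendix A. The gates recover the support (Proof of Lemma 4.1)

Let $U=\sum_lv_lx_l$, where $|v_l|\le B$ and $q\sum_lv_l^2\le\sigma^2$. For real $\nu$, put $\phi_l=\mathbb Ee^{\nu v_lz}$. Maclaurin's inequality gives
$$\mathbb Ee^{\nu U}=\mathbb E\prod_{l\in S}\phi_l\le\Big(\frac1h\sum_l\phi_l\Big)^k.$$
Using $e^w\le1+w+\frac12w^2e^{|w|}$, we deduce
$$\log\mathbb Ee^{\nu(U-\mathbb EU)}\le\tfrac12b^2\sigma^2\nu^2e^{|\nu|bB}. \tag{11}$$

Write $\langle W_i,y\rangle=\langle W_i,A_i\rangle x_i+U'+U''$, where
$$U'=s\sum_{l\ne i}\langle A_i,A_l\rangle x_l,\qquad U''=\sum_{l\ne i}\langle\Delta_i,A_l\rangle x_l.$$
The mean of $U'+U''$ is $m_1t_i=O(\rho)$, which is at most $\epsilon/4$ in absolute value. Take $K'=2K+15$ and $|\nu|=4K'\log h/\epsilon$.

- For $U'$ we may take $B=2\mu$ and $\sigma^2=C\alpha$. The first two conditions of (H) bound (11) by $\log h$.
- For $U''$ we may take $B=2\rho$ and $\sigma^2=\rho^2\alpha$. The third condition gives $|\nu|bB\le\frac12\log(1/\alpha)$. So (11) is at most $\sqrt\alpha\log^2(1/\alpha)\le\log h$.

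By Markov's inequality and a union bound, $|U'+U''|\le3\epsilon/4$ for all $i$, except with probability at most $4h^{2-K'}$. Since $\langle W_i,A_i\rangle a\ge a/2>2\epsilon$, the active set then equals $S$.

On this event the true and proxy integrands agree, for both the loss and the gradient. They are always bounded by $Ch^4$. Finally, $Ch^4\cdot4h^{2-K'}\le\omega$. ∎

## Appendix B. Decomposing the proxy loss (Proof of Lemma 4.2)

### B.1 The expansion

Let $G=W^\top A$ and $H=W^\top W$, and let $N$ be $G$ with zero diagonal. Thus $t_j=q(N\mathbf 1)_j$. Put
$$e_j(z)=(G_{jj}z-\epsilon)W_j-zA_j,\qquad \bar e_j=e_j(m_1),\qquad \Sigma_1=\sum_j\bar e_j,\qquad \Sigma_2=\frac{m_1}q\sum_jt_jW_j.$$
The proxy residual is $r_1+r_2$, where $r_1=\sum_{j\in S}e_j(z_j)$ and $r_2=\sum_{j,l\in S}z_lN_{jl}W_j$.

Let $q_m$ be the probability that $m$ given indices lie in $S$. For $m\le4$ we have $q_m\le q^m$ and $q_m=q^m(1+O(1/k))$. Inclusion–exclusion over coincident indices gives
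$$\mathbb E\|r_1\|^2=q\sum_j\mathbb E\|e_j(z)\|^2+q_2\|\Sigma_1\|^2-q_2\sum_j\|\bar e_j\|^2,$$
$$\begin{aligned}\mathbb E\langle r_1,r_2\rangle={}&q_3\langle\Sigma_1,\Sigma_2\rangle+\frac{(q_2-q_3)m_1}{q}\sum_jt_j\langle\bar e_j,W_j\rangle\\&+\sum_{j,l}N_{jl}\big\langle q_2\mathbb E[ze_l(z)]-q_3m_1\bar e_l,\ W_j\big\rangle,\end{aligned}$$
$$\begin{aligned}\mathbb E\|r_2\|^2={}&q_4\|\Sigma_2\|^2+O(q)\sum_jH_{jj}t_j^2+O(q^3)\|WN\|_F^2+O(q^2)\sum_jt_j(HN)_{jj}\\&+O(q^2)\sum_{j,l}H_{jj}N_{jl}^2+O(q^2)\sum_{j,l}H_{jl}N_{jl}N_{lj}.\end{aligned}$$
The $O(\cdot)$ coefficients do not depend on $W$. For index pairs $(j,l)$ and $(j',l')$, the last five terms correspond, in order, to the following coincidences:

- $j=j'$;
- $l=l'$;
- $j=l'$ or $l=j'$;
- $(j,l)=(j',l')$;
- $(j,l)=(l',j')$.

### B.2 The terms $\ell_j$ and $M$

Let $\ell_j^0=\frac12\mathbb E\|e_j(z)\|^2$. Up to a constant, this is a fixed polynomial in $G_{jj}$ and $H_{jj}$. Its gradient is $\mathbb E(G_{jj}z-\epsilon)^2\,W_j$ plus a polynomial multiple of $A_j$.

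If $\|A_j\|=1$, this gradient vanishes at $sA_j$, by the definition of $s$. In general it equals $O(\alpha)A_j$ there. Define $\ell_j$ by subtracting the corresponding linear function from $\ell_j^0$.

For $\epsilon=0$, $\|A_j\|=1$ and $W_j=A_j$, the Hessian is $m_2(I+3A_jA_j^\top)$. On $\mathcal N_1$ it changes by $O(\iota)$. This proves (a), with $\lambda=\mathbb E(sz-\epsilon)^2$.

Next put $\kappa=q_2/q^2$ and $M_0=q(\Sigma_1+\frac{q_3}{q_2}\Sigma_2)$. Completing the square gives
$$q_2\|\Sigma_1\|^2+2q_3\langle\Sigma_1,\Sigma_2\rangle+q_4\|\Sigma_2\|^2=\kappa\|M_0\|^2+O(q^4/k)\|\Sigma_2\|^2.$$
Here $M_0=q\sum_j\zeta_jW_j-m_1\bar a$, with $\kappa'=m_1q_3/(qq_2)$. For a constant $\beta_0$, set $M=M_0+\beta_0\bar a$. Then
$$\frac\kappa{2q}\|M_0\|^2=\frac\kappa{2q}\|M\|^2-\kappa\beta_0\sum_j\zeta_j(t_j+qG_{jj})+\text{const}.$$
Define
$$\varphi_2(g,w)=\frac{(q_2-q_3)m_1}{q^2}\big((m_1g-\epsilon)w-m_1g\big)-\kappa\beta_0(m_1g-\epsilon).$$
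Since $\zeta_0\ge a/2$, we can choose $\beta_0=O(1)$ so that $\varphi_2(s,s^2)=0$. This proves (b), with $\beta=\beta_0-m_1$.

### B.3 The remainder

Substitute $N=G-\operatorname{diag}G$ in the remaining terms. Up to a constant, $R$ is then a sum of boundedly many terms of the following types, with bounded coefficients.

1. $\sum_j\big(O(\alpha)G_{jj}+q\varphi_1+t_j\varphi_2(G_{jj},H_{jj})+t_j^2\varphi_3\big)$.
2. $q\sum_{j,l}\psi_l\Gamma^1_{jl}\Gamma^2_{jl}$ or $q\sum_{j,l}\Gamma^1_{jl}\Gamma^2_{jl}\Gamma^3_{jl}$, where each $\Gamma^i\in\{G,G^\top,H\}$.
3. $q^2\|WW^\top A\|_F^2$.
4. $\frac qk\|\sum_jt_jW_j\|^2$.

Here $\varphi_1,\varphi_3,\psi$ are polynomials of bounded degree, with bounded coefficients, in the values $(G_{jj},H_{jj},t_j)$ at the relevant index.

We bound the gradients on the larger ball $\mathcal N_2$. There $\sqrt q\|A\|,\sqrt q\|W\|\le C\gamma$, and
$$|t_j|\le C(\alpha+\rho\tau)\le C\iota\rho,\qquad |\varphi_2(G_{jj},H_{jj})|\le C\rho.$$

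Call a matrix *elementary* if its columns have the form $O(\iota\rho)A_j+O(\iota\rho)W_j+O(\rho)\bar a$, with scalar coefficients. By (1), such a matrix $X$ satisfies
$$\|X\|_{\rm col}\le C\iota\rho,\qquad \sqrt q\|X\|\le C(\iota\rho\gamma+\rho\tau\sqrt k)\le C\iota\gamma.$$
So $\|X\|_*\le C\iota$.

*Type 1.* The gradient is elementary.

*Type 2.* Each $\Gamma^i$ has bounded entries. Its rows and columns have norm at most $C\gamma/\sqrt q$, and its spectral norm is at most $C\gamma^2/q$.

The same bounds hold for $\Xi=\Gamma^i\operatorname{diag}\psi$. They also hold for the entrywise product $\Xi=\Gamma^i\circ\Gamma^{i'}$, whose absolute row and column sums are at most $C\gamma^2/q$ by Cauchy–Schwarz.

Differentiating a factor $\Gamma$ produces matrices $qU\Xi$ or $qU\Xi^\top$, with $U\in\{A,W\}$. These have column norms at most $C\gamma^2=C\iota\rho$, and $\sqrt q$ times their spectral norm is at most $C\gamma^3$. Differentiating $\psi_l$ produces an elementary matrix, since $q\sum_j|\Gamma^1_{jl}\Gamma^2_{jl}|\le C\gamma^2$.

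*Type 3.* With $P=qWW^\top$ and $P'=qAA^\top$, the gradient is $2(PP'+P'P)W$. Its $*$-norm is at most $C\gamma^4/\rho\le C\iota$.

*Type 4.* With $t=(t_j)_j$, the gradient is $\frac2hWtt^\top$ plus an elementary matrix. The former has column norms at most $C\|t\|_\infty^2$ and spectral norm at most $2\|t\|_\infty^2\|W\|$.

Hence $\|\nabla R\|_*\le C\iota$ on $\mathcal N_2$.

Finally, let $W\in\mathcal N_1$ and $\|X\|_*=1$. The cubic polynomial $u\mapsto\nabla R(W+uX)$ has $*$-norm at most $C\iota$ on $[-1,1]$. By interpolation, its derivative at $0$ has $*$-norm at most $C\iota$. Thus every eigenvalue of $\nabla^2R(W)$ is at most $C\iota$ in absolute value. The Hessian is self-adjoint for the Frobenius inner product, so its Frobenius operator norm is at most $C\iota$. This proves (c). ∎

## References

[1] A. Mukherjee. *A Study of the Mathematics of Deep Learning.* PhD thesis, Johns Hopkins University, 2020. arXiv:2104.14033.

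[2] A. Rangamani, A. Mukherjee, A. Basu, T. Ganapathy, A. Arora, S. Chin and T. D. Tran. Sparse coding and autoencoders. arXiv:1708.03735.

[3] T. V. Nguyen, R. K. W. Wong and C. Hegde. On the dynamics of gradient descent for autoencoders. AISTATS, 2019. See also arXiv:1806.00572.

[4] S. Chen, H. Sheen, X. Xiong, T. Wang and Z. Yang. Taming polysemanticity in LLMs: provable feature recovery via sparse autoencoders. Preprint, 2025.

[5] M. Basu Roy Chowdhury and E. M. Weiner. Effects of sparsity and superposition on loss in simple autoencoders. arXiv:2606.18538.

[6] R. Gribonval, R. Jenatton and F. Bach. Sparse and spurious: dictionary learning with noise and outliers. *IEEE Trans. Inf. Theory*, 2015.

[7] K. Schnass. Convergence radius and sample complexity of ITKM algorithms for dictionary learning. *Appl. Comput. Harmon. Anal.*, 2018.

[8] S. Arora, R. Ge, T. Ma and A. Moitra. Simple, efficient, and neural algorithms for sparse coding. COLT, 2015.

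[9] K. Schnass and P. Vandergheynst. Average performance analysis for thresholding. *IEEE Signal Process. Lett.*, 2007.

[10] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
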